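\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\avg}{\frac1K\sum_{k=1}^K}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Minimax Convergence Rates of Split Federated Learning for the Server Model and for Every Device}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Split federated learning (SFL) lets resource-limited devices keep the first layers of a model while a server trains and averages the others. The gradient noise of the device-side layers is never averaged, so existing convergence bounds contain a term that does not decrease with the number $K$ of devices. In this paper, we determine how much of this noise reaches the server model, and how much returns from there to a single device. We consider smooth, strongly convex losses with condition number $\kappa$. The device-side variance enters the error of the server model with weight $\min\{1,\kappa/K+\text{bias}\}$, where the explicit bias term vanishes for quadratic losses and decays during training if the Hessians are H\"older continuous. The error of every device is at most its own noise term plus $\min\{K,\kappa\}$ times the server rate. These bounds hold for the last iterate of unmodified SFL, up to absolute constants and explicit $O(T^{-2})$ terms after $T$ iterations. We prove matching lower bounds for all stochastic gradient algorithms, even with unlimited communication. The results correct and strengthen the convergence theorem of Xu, Li, Liu, Ling and Wen.
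\end{abstract}

\section{Introduction}
\subsection{Background}
\IEEEPARstart{E}{dge} devices often hold useful data but cannot afford to train a large model. Split federated learning (SFL) \cite{thapa} addresses this by cutting the model in two. The devices run the front layers in parallel, and a server runs the back layers and periodically averages its copies of them.

Xu et al.\ \cite{xu} study a version in which the first $\ell$ of $L$ layers are never averaged. They consider $K$ devices with $\beta$-smooth, $\mu$-strongly convex losses, and $E$ iterations per round. With $\kappa=\beta/\mu$, their Theorem~1 states that the excess loss after $T$ iterations is $O(\kappa P/(\mu T))$ plus an initialization term, where
\begin{equation}\label{eq:xu}
P=2(E-1)^2LZ^2+6\beta\Gamma+\Big(\ell+\frac{L-\ell}{K}\Big)(Z^2+\sigma^2).
\end{equation}
Here $Z^2$ and $\sigma^2$ bound the second moment and the variance of the gradient of one layer, and $\Gamma$ measures data heterogeneity. According to \eqref{eq:xu}, a layer costs $K$ times more on the devices than on the server, and \cite{xu} restricts the split points for this reason.

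However, \eqref{eq:xu} controls only an average of the errors of all sub-models. It does not tell whether the server model benefits from more devices, and its guarantee for one specified device is $K$ times weaker. Nor does it tell which terms are unavoidable.

\subsection{Related Works}
Many works analyze federated averaging of the whole model. The proof in \cite{xu} follows the approach of Li et al.\ \cite{li}. The bounded-gradient assumption is removed in \cite{khaled,koloskova}, and sharper rates under second-order heterogeneity are given in \cite{patel}. For identical losses, one final average gives an asymptotic linear speedup if the loss is twice differentiable at its minimizer \cite{spiridonoff}. Han et al.\ \cite{han} analyze SFL in which the device-side layers are also averaged.

When some layers are never averaged, SFL is a form of partial personalization. Hanzely, Zhao and Kolar \cite{hanzely} treat the strongly convex case without bounded gradients. Nonconvex rates are proved in \cite{pillutla} and sharpened in \cite{chen}. These bounds concern averages over devices, and the variance of the personal block is not divided by $K$. Mishchenko et al.\ \cite{mishchenko} study the shared block when devices solve their personal subproblems accurately and one shared block is optimal for all of them. Speedup under low heterogeneity is shown for personalized linear stochastic approximation in \cite{labbi}.

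In statistics, device-side layers are incidental parameters \cite{neyman}. Errors of the form $1/(KT)+1/T^2$ are familiar for averages of local estimators \cite{zhang}. Gu and Chen \cite{gu} study a common parameter in the presence of local ones. They reduce the bias in fixed dimension under further smoothness, assuming that the common parameter is optimal at every site. Yu et al.\ \cite{yu} bound the effect of an estimated nuisance parameter on stochastic gradient descent, and show that it is of second order under Neyman orthogonality. We assume neither a common local optimum nor orthogonality.

To our knowledge, these works do not determine the joint dependence on $K$, $T$ and $\kappa$ of the error of the server model or of the worst device.

\subsection{Contributions}
Our contributions are the following.
\begin{itemize}
\item We bound the error of the server model. The factor $\ell+(L-\ell)/K$ in \eqref{eq:xu} becomes $\theta\ell+(L-\ell)/K$, where $\theta\le1$ is explicit and can be as small as $\kappa/K$.
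\item We bound the error and the loss of every device. This saves a factor of up to $K$ over what follows from an average bound. No gradient bound is needed, and $E$ and the heterogeneity affect only $O(T^{-2})$ terms. The leading factor $\kappa$ in the last-iterate loss becomes $\log(8\kappa)$.
\item We prove that the principal terms of all our parameter error bounds are minimax optimal up to absolute constants.
\item We show that the global loss of the device models has an error floor that is missing from \cite{xu}, and determine its worst-case size up to a factor $1-1/K$.
\end{itemize}

\subsection{Organization}
Section~\ref{sec:model} presents the model and the convergence theorem. Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:impact} discusses the split point. Section~\ref{sec:conclusion} concludes. All proofs are in the Appendix.

\section{System Model and Problem Formulation}\label{sec:model}
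In this section, we describe the training procedure and the problem it solves, and then state its convergence rates. We write $x\lesssim y$ if $x\le Cy$ for an absolute constant $C$, whose value may change between occurrences.

\subsection{Split Federated Learning Model}
There are $K\ge2$ devices with losses $F_k$ and split points $\ell_k$. As in \cite{xu}, the server averages only the layers after $\ell=\max_k\ell_k$. Write a model as $w=(u,v)$, where $u$ contains the first $\ell$ layers. The initial models $w_{k,0}$ are deterministic and have the same $v$-block. Iteration $t=0,1,\dots$ has two steps.
\begin{itemize}
\item \textbf{Step 1:} Update. Forward and backward propagation between device $k$ and the server replace $w_{k,t}$ by
\[
w_{k,t}-\eta_t\big(\nabla F_k(w_{k,t})+\xi_{k,t}\big),
\]
where $\xi_{k,t}=(\xi^u_{k,t},\xi^B_{k,t})$ is the gradient noise.
\item \textbf{Step 2:} Aggregation. If $E$ divides $t+1$, every $v$-block is replaced by the mean of the $K$ $v$-blocks.
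\end{itemize}
The result is $w_{k,t+1}=(u_{k,t+1},v_{k,t+1})$. We keep the learning rate of \cite{xu}:
\[
\eta_t=\frac{2}{\mu(\gamma+t)},\qquad \gamma\ge\max\{8\kappa,E\}.
\]
The server model, the model of device $k$ and the fully averaged model are
\[
\bar v_t=\avg v_{k,t},\qquad \bar w_{k,t}=(u_{k,t},\bar v_t),\qquad \hat w_t=\avg w_{k,t}.
\]

Since the $u$-blocks are never averaged, the relevant problem is the personalized one \cite{hanzely,pillutla}:
\begin{equation}\label{eq:problem}
F_\ell^*=\min_{u_1,\dots,u_K,v}\ \avg F_k(u_k,v).
\end{equation}
Let $w_k^*=(u_k^*,v^*)$ be its solution, let $\hat w^*$ be the mean of the $w_k^*$, and let $\zeta_k=\nabla F_k(w_k^*)$. By optimality, each $\zeta_k$ has zero $u$-block and $\sum_k\zeta_k=0$. The excess loss of device $k$ is the Bregman divergence
\[
\cL_k(w)=F_k(w)-F_k(w_k^*)-\langle\zeta_k,w-w_k^*\rangle .
\]
For convex losses these quantities are nonnegative, and they decompose the total excess loss exactly:
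\begin{equation}\label{eq:decomp}
\avg\cL_k(\bar w_{k,t})=\avg F_k(\bar w_{k,t})-F_\ell^* .
\end{equation}

\subsection{Convergence Analysis}
Let $\cF_t$ denote the history before iteration $t$.

\begin{assumption}\label{as:basic}
Each $F_k$ is $\beta$-smooth and $\mu$-strongly convex. Given $\cF_t$, the noises $\xi_{1,t},\dots,\xi_{K,t}$ are independent and have mean zero, with
\[
\EE[\|\xi_{k,t}^u\|^2\mid\cF_t]\le\sigma_u^2,\qquad \EE[\|\xi_{k,t}^B\|^2\mid\cF_t]\le\sigma_B^2 .
\]
\end{assumption}

The per-layer variance bound of \cite{xu} corresponds to $\sigma_u^2=\ell\sigma^2$ and $\sigma_B^2=(L-\ell)\sigma^2$. The law of the noise may depend on the iterates. The next condition measures how far the losses are from quadratic along the device-side layers.

\begin{assumption}\label{as:holder}
For some $\nu\in[0,1]$, $Q\ge0$ and symmetric matrices $\mu I\preceq H_k\preceq\beta I$, we have, for all $k,t,z$,
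\[
\big\|\nabla F_k(u_k^*+z,v^*)-\zeta_k-H_k(z,0)\big\|\le Q\|z\|^{1+\nu},\qquad
\EE\|\xi_{k,t}^u\|^{2+2\nu}\le\sigma_u^{2+2\nu}.
\]
\end{assumption}

Assumption~\ref{as:holder} excludes no problem: Assumption~\ref{as:basic} implies it with $\nu=0$, $Q=\beta$ and $H_k=\mu I$. Quadratic losses allow $\nu=0$ and $Q=0$. Lipschitz Hessians and bounded fourth moments allow $\nu=1$.

We define the following functions of a real variable $T\ge1$:
\[
r=\frac{\sigma_u^2}{\mu^2T},\qquad s=\frac{\sigma_B^2}{K\mu^2T},\qquad
\theta=\min\Big\{1,\ \frac{\kappa}{K}+\frac{Q^2r^\nu}{\mu^2}\Big\}.
\]
The principal rates for the server, for one device and for the average device are
\begin{equation}\label{eq:rates}
\cS=\theta r+s,\qquad \cU=r+\min\{K,\kappa\}\,\cS,\qquad \cA=r+s .
\end{equation}
Initialization and local iterations contribute the transient terms
\[
\eps_k=\frac{\gamma^3}{T^3}\|w_{k,0}-w_k^*\|^2+\frac{\kappa\big[(E-1)^2\|\zeta_k\|^2+(E-1)\sigma_B^2\big]}{\mu^2T^2},\qquad \eps=\avg\eps_k .
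\]
Finally, put
\[
\chi=\frac{\kappa^3(E-1)^2}{T^2},\qquad \eps'=\eps+\chi r,\qquad \Lambda=\min\{\kappa,\ (1+\chi)\log(8\kappa)\}.
\]

\begin{theorem}\label{th:upper}
Under Assumptions~\ref{as:basic} and~\ref{as:holder}, the following hold for every integer $T\ge\gamma$. The server model satisfies
\begin{equation}\label{eq:server}
\EE\|\bar v_T-v^*\|^2\le\EE\|\hat w_T-\hat w^*\|^2\lesssim\cS+\eps'.
\end{equation}
Every device $k$ satisfies
\begin{equation}\label{eq:device}
\EE\|\bar w_{k,T}-w_k^*\|^2+\frac{\EE\cL_k(\bar w_{k,T})}{\mu\Lambda}\lesssim\cU+\min\{K,\kappa\}\eps'+\eps_k .
\end{equation}
On average over the devices,
\begin{equation}\label{eq:average}
\avg\EE\|\bar w_{k,T}-w_k^*\|^2+\frac1{\mu\Lambda}\Big(\avg\EE F_k(\bar w_{k,T})-F_\ell^*\Big)\lesssim\cA+\eps .
\end{equation}
\end{theorem}
\begin{proof}
The proof is in Appendix~A.
\end{proof}

If $T\ge\kappa^{3/2}(E-1)$, then $\chi\le 1$ and \eqref{eq:average} gives
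\[
\avg\EE F_k(\bar w_{k,T})-F_\ell^*\lesssim\log(8\kappa)\Big[\frac{\sigma^2}{\mu T}\Big(\ell+\frac{L-\ell}K\Big)+\mu\eps\Big].
\]
Compared with \eqref{eq:xu}, the factor $\kappa$ is now logarithmic, $Z$ is absent, and only the noise contributes at order $1/T$. A noise term of order $\mu\cA$ is already familiar from the average analysis of personalized local SGD \cite{hanzely}. The main new rates are $\cS$ and $\cU$. In their place, an average bound gives only $\cA$ and $K\cA$.

\section{Optimality of the Rates}\label{sec:lower}
In this section, we show that no other training method improves \eqref{eq:rates}. An algorithm may request at most $T$ stochastic gradients from each device. It may choose the query points and their order adaptively and at random, and communication is unlimited. It knows the constants in the assumptions, and it returns models $\tilde w_k=(\tilde u_k,\tilde v)$.

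\begin{theorem}\label{th:lower}
Let $K\ge2$, $T\ge1$, $\kappa\ge3$, $\nu\in[0,1]$ and $Q,\sigma_u,\sigma_B\ge0$. Let both blocks have dimension $d\ge\max\{K,2\log(4KT)\}$. For every algorithm, each of the inequalities
\[
\EE\|\tilde v-v^*\|^2\gtrsim\cS,\qquad
\max_k\EE\|\tilde w_k-w_k^*\|^2\gtrsim\cU,\qquad
\avg\EE\|\tilde w_k-w_k^*\|^2\gtrsim\cA
\]
holds on some instance satisfying Assumptions~\ref{as:basic} and~\ref{as:holder}. These instances have additive Gaussian noise, Hessians that are globally $\nu$-H\"older with constant $Q$, and $\frac1K\sum_k\|w_k^*\|^2\lesssim\cA$.
\end{theorem}
\begin{proof}
The proof is in Appendix~B.
\end{proof}

The last property shows that the lower bounds do not come from a distant initial point. Note that $\cA/K\le\cS$, $\cA\le\cU$ and $\eps_k\le K\eps$. Hence all transient terms in Theorem~\ref{th:upper} are absorbed once $\eps'\lesssim\cA/K$. On any noisy instance this holds for large $T$, because $\eps'=O(T^{-2})$. For $E=1$ we even have $\eps'=O(T^{-3})$.

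In this range, one run of SFL attains all three minimax rates, without knowing $Q$ or $\nu$. Since $\cL_k(w)\ge\frac\mu2\|w-w_k^*\|^2$, its two loss bounds are optimal up to the factor $\Lambda$. We do not claim that $\Lambda$ or the transient terms are optimal.

\section{Impact of Split Point}\label{sec:impact}
In this section, we interpret the rates with $\sigma_u^2=\ell\sigma^2$ and $\sigma_B^2=(L-\ell)\sigma^2$.

\subsection{Server Model}
We have
\[
\cS=\frac{\sigma^2}{\mu^2T}\Big(\theta\ell+\frac{L-\ell}{K}\Big).
\]
If $K\le\kappa$, or if only Assumption~\ref{as:basic} is imposed, then $\theta=1$. In that case the dependence on $\ell$ in \eqref{eq:xu} is unavoidable, even for the server model alone. For $\nu=1$, in contrast,
\[
\cS\le\frac{(\kappa\ell+L-\ell)\sigma^2}{K\mu^2T}+\frac{Q^2\ell^2\sigma^4}{\mu^6T^2},
\]
with equality when $\theta<1$. The leading term has a linear speedup in $K$ at every split point. The second term is an incidental-parameter bias, and Theorem~\ref{th:lower} shows that no gradient-based correction removes it on this class.

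\subsection{Worst Device}
For quadratic losses,
\[
\cU=\Big(1+\min\Big\{K,\frac{\kappa^2}{K}\Big\}\Big)\frac{\ell\sigma^2}{\mu^2T}+\min\Big\{1,\frac\kappa K\Big\}\frac{(L-\ell)\sigma^2}{\mu^2T}.
\]
The cost of a device-side layer is therefore not monotone in $K$. It grows until $K=\kappa$, because the server can pass the noise of many devices to one of them. It returns to the single-device order at $K=\kappa^2$.

\subsection{Global Loss}
Let $F=\frac1K\sum_kF_k$ have minimizer $w^*$ and minimum $F^*$, and let $\Gamma=F^*-\frac1K\sum_k\min F_k$. Theorem~1 of \cite{xu} is stated for $\frac1K\sum_k\EE F(\bar w_{k,T})-F^*$. With this usual meaning of $F$, that quantity need not tend to zero. Put $G_\ell=F^*-F_\ell^*\in[0,\Gamma]$.

\begin{theorem}\label{th:global}
Under the conditions of Theorem~\ref{th:upper},
\begin{align*}
\avg\EE F(\bar w_{k,T})-F^*&\le\Big(\sqrt{\kappa G_\ell}+C\sqrt{\beta(\cA+\eps)}\Big)^2,\\
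\EE F(\hat w_T)-F^*&\le\Big(\sqrt{\kappa G_\ell}+C\sqrt{\beta(\cS+\eps')}\Big)^2 .
\end{align*}
For every $K\ge2$ and $\kappa\ge1$, there is a noiseless quadratic instance with $G_\ell=\Gamma>0$ and with gradients bounded along the iterates, on which
\[
\lim_{T\to\infty}\avg F(\bar w_{k,T})-F^*\ge\Big(1-\frac1K\Big)\kappa G_\ell .
\]
\end{theorem}
\begin{proof}
The proof is in Appendix~C.
\end{proof}

The last display of the proof in \cite{xu} has $F_k(\bar w_{k,T})$ in place of $F(\bar w_{k,T})$. That version of the quantity is bounded by \eqref{eq:average}, since $F_\ell^*\le F^*$.

\section{Conclusion}\label{sec:conclusion}
We determined the minimax rates of strongly convex SFL for the server model and for every device, and showed that the standard procedure attains them up to transient terms. Three conclusions follow. First, the server averages out device-side noise when $K$ is much larger than $\kappa$ and the losses are nearly quadratic at the scale of that noise; otherwise no algorithm does so in the worst case. Second, one device can amplify the server error by a factor of order $\min\{K,\kappa\}$, and no more. Third, never averaging the front layers leaves a floor in the global loss, which can be as large as $(1-1/K)\kappa\Gamma$.

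\section*{Appendix}
\subsection*{A. Proof of Theorem~\ref{th:upper}}
The proof adapts several known techniques: comparison with a linear recursion \cite{polyak}, a reference point that moves within a round \cite{reshuffling}, inexact gradient inequalities \cite{devolder}, and suffix averages \cite{shamir}. The step specific to SFL is to subtract from each device a linear process that lives only in its own layers. These processes are uncorrelated, so their first-order effects on the server average out.

\subsubsection*{1) Additional notation}
Put $\tau_t=\gamma+t$, so that $\mu\eta_t=2/\tau_t$ and $\beta\eta_t\le1/4$. Let $t'=E\lfloor t/E\rfloor$ be the start of the round containing $t$. Since $\gamma\ge E$, we have $\tau_{t'}\ge\tau_t/2$.

Call $b:[\gamma,\infty)\to[0,\infty)$ an \emph{envelope} if $b$ is nonincreasing and $\tau^3b(\tau)$ is nondecreasing, and write $b_t=b(\tau_t)$. Sums and minima of envelopes are envelopes. Hence $r,r^{1+\nu},s,\cS,\cA,\eps_k,\eps$ and $\eps'$ are envelopes. Every envelope satisfies
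\begin{equation}\label{eq:env}
b_{t+1}\ge(1-3/\tau_t)b_t,\qquad b_{t'}\le8b_t,\qquad b_T\le b(T)\quad(T\ge\gamma).
\end{equation}

\subsubsection*{2) Key lemmas}
\begin{lemma}\label{lem:dist}
Let $f$ be $\beta$-smooth and $\mu$-strongly convex on a Euclidean space, and let $P_t$ be orthogonal projections. Let $Y_t,D_t,Z_t,\phi_t$ be square integrable and $\cF_t$-measurable, with
\begin{equation}\label{eq:rec}
Y_{t+1}=P_t\Big[Y_t-\eta_t\big(\nabla f(Z_t+Y_t+D_t)-\nabla f(Z_t)+\phi_t+n_t\big)\Big],
\end{equation}
where $\EE[n_t\mid\cF_t]=0$ and $\EE\|n_t\|^2\le\sigma_n^2$. Suppose that, for an envelope $b$ and numbers $0\le\pi_t\lesssim b_t$,
\[
\EE\|Y_0\|^2\lesssim b_0,\qquad
\frac{\sigma_n^2}{\mu^2\tau_t}+\kappa\EE\|D_t\|^2\lesssim b_t,\qquad
\frac{\EE\|\phi_t\|^2}{\mu^2}\le Cb_t+\tau_t(\pi_t-\pi_{t+1}).
\]
Then $\EE\|Y_t\|^2\lesssim b_t$ for all $t$.
\end{lemma}
\begin{proof}
Drop the index $t$, and put $\delta=\mu\eta\le1/4$ and
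\[
q=\nabla f(Z+Y+D)-\nabla f(Z)-\mu(Y+D).
\]
The function $f-\frac\mu2\|\cdot\|^2$ is convex and $\beta$-smooth, so $\|q\|^2\le\beta\langle q,Y+D\rangle$. Thus $\langle q,Y\rangle\ge\|q\|^2/(2\beta)-\beta\|D\|^2/2$. Since $\beta\eta\le1-\delta$, expanding the square gives
\[
\|(1-\delta)Y-\eta q\|^2\le(1-\delta)^2\|Y\|^2+\delta\kappa\|D\|^2 .
\]
Without its noise term, the bracket in \eqref{eq:rec} equals $(1-\delta)Y-\eta q-\delta(D+\phi/\mu)$. Apply $\|x+y\|^2\le(1+\delta/8)\|x\|^2+(1+8/\delta)\|y\|^2$, and note that $(1+\delta/8)(1-\delta)^2\le1-13\delta/8$. Projections do not increase norms and the noise is centered, so
\[
\EE\|Y_{t+1}\|^2\le\Big(1-\frac{13}{4\tau_t}\Big)\EE\|Y_t\|^2+\frac{34}{\tau_t}\frac{\EE\|\phi_t\|^2}{\mu^2}+\frac{Cb_t}{\tau_t}.
\]
Therefore $V_t=\EE\|Y_t\|^2+34\pi_t$ satisfies $V_{t+1}\le(1-\frac{13}{4\tau_t})V_t+C_1b_t/\tau_t$ for an absolute constant $C_1$. Choose an absolute constant $M\ge4C_1$ with $V_0\le Mb_0$. If $V_t\le Mb_t$, then \eqref{eq:env} gives $V_{t+1}\le M(1-3/\tau_t)b_t\le Mb_{t+1}$. The claim follows by induction.
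\end{proof}

\begin{lemma}\label{lem:loss}
In Lemma~\ref{lem:dist}, suppose also that $Z_t=\phi_t=0$ and $\min f=f(0)=0$. Let $\Pi$ be an orthogonal projection whose range contains $Y_0$ and all $n_t$. Suppose that $P_t=\Pi$ if $E$ divides $t+1$, and $P_t=I$ otherwise. Then $\EE f(\Pi Y_T)\lesssim\mu\Lambda(T)b_T$ for $T\ge\gamma$.
\end{lemma}
\begin{proof}
Smoothness and Lemma~\ref{lem:dist} give the bound with $\kappa$ in place of $\Lambda$. It remains to prove it with $(1+\chi)\log(8\kappa)$.

Put $x_t=\Pi Y_t$, $e_t=Y_t+D_t-x_t$, $g_t=\nabla f(x_t+e_t)$ and $f_t=\EE f(x_t)$. Then
\[
x_{t+1}=x_t-\eta_t(\Pi g_t+n_t),\qquad e_t=D_t-\sum_{i=t'}^{t-1}\eta_i(I-\Pi)g_i .
\]
Let $t_1=\lfloor T/2\rfloor$. If $t_1\le t<T$ and $t'\le i\le t$, then $\tau_i\ge\tau_T/4$. So $b_i\lesssim b_T$ and $\EE\|g_i\|^2\le\beta^2\EE\|Y_i+D_i\|^2\lesssim\beta^2b_T$. Hence
\begin{equation}\label{eq:omega}
\omega:=\max_{t_1\le t<T}\big(\eta_t\sigma_n^2+\beta\EE\|e_t\|^2\big)\lesssim\mu\big(1+\chi(T)\big)b_T .
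\end{equation}

We need two inequalities for $t_1\le t<T$. Let $y$ be $\cF_t$-measurable and in the range of $\Pi$, and put $\Delta=x_{t+1}-x_t$. Convexity and smoothness at $x_t+e_t$ give
\[
f(x_{t+1})-f(y)\le\langle\Pi g_t,x_{t+1}-y\rangle+\beta\|\Delta\|^2+\beta\|e_t\|^2 .
\]
The inner product equals
\[
\frac{\|x_t-y\|^2-\|x_{t+1}-y\|^2-\|\Delta\|^2}{2\eta_t}-\langle n_t,x_t-y\rangle-\langle n_t,\Delta\rangle .
\]
Using $-\langle n_t,\Delta\rangle\le\eta_t\|n_t\|^2+\|\Delta\|^2/(4\eta_t)$ and $\beta\le1/(4\eta_t)$, we obtain
\begin{equation}\label{eq:long}
\eta_t\big(f_{t+1}-\EE f(y)\big)\le\tfrac12\EE\|x_t-y\|^2-\tfrac12\EE\|x_{t+1}-y\|^2+\eta_t\omega .
\end{equation}
Next, smoothness at $x_t$ and $\beta\eta_t\le1$ give
\begin{equation}\label{eq:short}
f_{t+1}\le f_t+\frac{\eta_t}2\EE\|\Pi(g_t-\nabla f(x_t))\|^2+\frac{\beta\eta_t^2\sigma_n^2}{2}\le f_t+\beta\eta_t\omega .
\end{equation}

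For $t_1\le j<T$, let $N_j=\sum_{t=j}^{T-1}\eta_t$ and $M_j=N_j^{-1}\sum_{t=j}^{T-1}\eta_tf_{t+1}$. Since $T\ge\gamma$, we have $1/(2\mu)\le N_{t_1}\le2/\mu$. Summing \eqref{eq:long} with $y=0$ gives $M_{t_1}\le\mu\EE\|x_{t_1}\|^2+\omega$. Summing it from $t=j$ with $y=x_j$ gives $M_j\le f_j+\omega$. For $j>t_1$ we have $N_{j-1}M_{j-1}=N_jM_j+\eta_{j-1}f_j$, and therefore
\[
M_j\le M_{j-1}+\omega\frac{\eta_{j-1}}{N_{j-1}}\le M_{j-1}+\omega\log\frac{N_{j-1}}{N_j}.
\]
Take the largest $j$ with $N_j\ge1/(4\beta)$. Then $N_j\le1/(2\beta)$, and \eqref{eq:short} gives $f_T\le M_j+\omega/2$. Thus
\[
f_T\le\mu\EE\|x_{t_1}\|^2+\big(\tfrac32+\log(8\kappa)\big)\omega .
\]
Lemma~\ref{lem:dist} and \eqref{eq:omega} finish the proof.
\end{proof}

Write $H_k(z,0)=(A_kz,B_kz)$, and define the linear processes
\[
z_{k,0}=0,\qquad z_{k,t+1}=(I-\eta_tA_k)z_{k,t}-\eta_t\xi_{k,t}^u .
\]

\begin{lemma}\label{lem:linear}
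We have $\EE[z_{k,t}z_{j,t}^{\top}]=0$ for $k\ne j$. Moreover,
\begin{align}
\EE\|z_{k,t}\|^2&\le\big(\EE\|z_{k,t}\|^{2+2\nu}\big)^{1/(1+\nu)}\lesssim r(\tau_t),\label{eq:zmoment}\\
\EE\|B_kz_{k,t}\|^2&\le\frac\beta{\eta_t}\big(\EE\|z_{k,t}\|^2-\EE\|z_{k,t+1}\|^2\big)+\beta\eta_t\sigma_u^2 .\label{eq:energy}
\end{align}
\end{lemma}
\begin{proof}
We can write $z_{k,t}=-\sum_{i<t}\Phi_{k,i,t}\xi_{k,i}^u$ with deterministic matrices $\Phi_{k,i,t}=\eta_i\prod_{j=i+1}^{t-1}(I-\eta_jA_k)$. Noises from different devices or different iterations are uncorrelated, which proves the first claim.

Since $1-2/\tau\le\tau^2/(\tau+1)^2$, we have $\|\Phi_{k,i,t}\|\le\eta_i\tau_{i+1}^2/\tau_t^2\lesssim1/(\mu\tau_t)$. Burkholder's inequality \cite{burkholder} states that Hilbert-space-valued martingale differences $m_i$ satisfy
\[
\EE\Big\|\sum_im_i\Big\|^p\le(p-1)^p\,\EE\Big(\sum_i\|m_i\|^2\Big)^{p/2},\qquad p\ge2 .
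\]
With $p=2+2\nu\le4$ and Minkowski's inequality, it gives $(\EE\|z_{k,t}\|^p)^{2/p}\lesssim t\sigma_u^2/(\mu\tau_t)^2$. This proves \eqref{eq:zmoment}.

Finally, $H_k^2\preceq\beta H_k$ gives $\|B_kz\|^2\le\beta\langle z,A_kz\rangle$. Also $\eta_tA_k\preceq I$ gives
\[
\EE\|z_{k,t+1}\|^2\le\EE\|z_{k,t}\|^2-\eta_t\EE\langle z_{k,t},A_kz_{k,t}\rangle+\eta_t^2\sigma_u^2 .
\]
These two inequalities imply \eqref{eq:energy}.
\end{proof}

\subsubsection*{3) The average bound}
Consider $K$-tuples $X=(x_k)_k$ of model vectors, with inner product $\frac1K\sum_k\langle x_k,y_k\rangle$. Averaging the $v$-blocks is an orthogonal projection $\Pi$ of this space. Define $P_t$ from $\Pi$ as in Lemma~\ref{lem:loss}. The function
\[
f(X)=\avg\cL_k(w_k^*+x_k)
\]
is $\beta$-smooth and $\mu$-strongly convex, with $\nabla f(X)=(\nabla F_k(w_k^*+x_k)-\zeta_k)_k$ and $\min f=f(0)=0$. Put $X_t=(w_{k,t}-w_k^*)_k$, $\zeta=(\zeta_k)_k$ and $\xi_t=(\xi_{k,t})_k$. Then $\Pi\zeta=0$, $\Pi X_0=X_0$ and
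\begin{equation}\label{eq:X}
X_{t+1}=P_t\big[X_t-\eta_t(\nabla f(X_t)+\zeta+\xi_t)\big].
\end{equation}
Define
\begin{equation}\label{eq:D0}
D_t^0=-\sum_{i=t'}^{t-1}\eta_i\big(\zeta+(I-\Pi)\xi_i\big).
\end{equation}
Every summand lies in $\ker\Pi$, so $D^0_{t+1}=P_t[D_t^0-\eta_t(\zeta+(I-\Pi)\xi_t)]$. The sum has at most $E-1$ terms, $\eta_i\le2\eta_t$, and $(I-\Pi)\xi_i$ involves only server-side noise. Hence $\kappa\EE\|D_t^0\|^2\lesssim\eps(\tau_t)$.

Now $Y_t=X_t-D_t^0$ satisfies \eqref{eq:rec} with $D_t=D_t^0$, $Z_t=\phi_t=0$ and $n_t=\Pi\xi_t$. We may take $\sigma_n^2=\sigma_u^2+\sigma_B^2/K$. Lemmas~\ref{lem:dist} and~\ref{lem:loss} apply with $b=\cA+\eps$ and $\pi_t=0$. Since $\Pi Y_t=(\bar w_{k,t}-w_k^*)_k$, they give \eqref{eq:average}, by \eqref{eq:decomp} and \eqref{eq:env}. Jensen's inequality also gives
\begin{equation}\label{eq:crude}
\EE\|\hat w_t-\hat w^*\|^2\lesssim(r+s+\eps)(\tau_t)\qquad\text{for all }t\ge0 .
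\end{equation}

\subsubsection*{4) The server bound}
In the same space, put $Z_t=((z_{k,t},0))_k$ and $J_t=((0,B_kz_{k,t}))_k$. By Assumption~\ref{as:holder} and \eqref{eq:zmoment},
\[
\nabla f(Z_t)=((A_kz_{k,t},0))_k+J_t+R_t,\qquad \EE\|R_t\|^2\lesssim Q^2r(\tau_t)^{1+\nu}.
\]
This time, define
\[
D_t=D_t^0-\sum_{i=t'}^{t-1}\eta_i(I-\Pi)J_i,\qquad Y_t=X_t-Z_t-D_t .
\]
Aggregation leaves $Z_{t+1}$ unchanged. Subtracting the recursions of $Z_t$ and $D_t$ from \eqref{eq:X} therefore gives \eqref{eq:rec} with
\[
\phi_t=\Pi J_t+R_t,\qquad n_t=\Pi\big((0,\xi_{k,t}^B)\big)_k,\qquad \sigma_n^2=\sigma_B^2/K .
\]
Since $\EE\|J_i\|^2\lesssim\beta^2r(\tau_i)$, we have $\kappa\EE\|D_t\|^2\lesssim(\eps+\chi r)(\tau_t)=\eps'(\tau_t)$.

The processes $z_{k,t}$ are uncorrelated, so
\[
\EE\|\Pi J_t\|^2=\EE\Big\|\avg B_kz_{k,t}\Big\|^2=\frac1{K^2}\sum_{k=1}^K\EE\|B_kz_{k,t}\|^2 .
\]
Put $\pi_t=\frac\kappa K\EE\|Z_t\|^2\lesssim\frac\kappa Kr(\tau_t)$. By \eqref{eq:energy} and $\|\phi_t\|^2\le2\|\Pi J_t\|^2+2\|R_t\|^2$,
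\[
\frac{\EE\|\phi_t\|^2}{\mu^2}\le\tau_t(\pi_t-\pi_{t+1})+\frac{4\kappa}{K}r(\tau_t)+\frac{CQ^2}{\mu^2}r(\tau_t)^{1+\nu}.
\]
Thus Lemma~\ref{lem:dist} gives $\EE\|Y_t\|^2\lesssim b_t$ for the envelope
\[
b=s+\Big(\frac\kappa K+\frac{Q^2r^\nu}{\mu^2}\Big)r+\eps'.
\]
Now take the mean of the $K$ components of $X_t=Y_t+Z_t+D_t$. The mean of $D_t$ is zero. The mean of $Y_t$ has norm at most $\|Y_t\|$. By Lemma~\ref{lem:linear}, the mean of $Z_t$ has second moment $\lesssim r(\tau_t)/K\le b_t$. Hence $\EE\|\hat w_t-\hat w^*\|^2\lesssim b_t$. Taking the smaller of this bound and \eqref{eq:crude}, we obtain
\begin{equation}\label{eq:allt}
\EE\|\bar v_t-v^*\|^2\le\EE\|\hat w_t-\hat w^*\|^2\lesssim(\cS+\eps')(\tau_t)\qquad\text{for all }t\ge0 .
\end{equation}
This proves \eqref{eq:server}.

\subsubsection*{5) The bound for one device}
If $K\le\kappa$, then $\theta=1$ and $\cS=\cA$. By \eqref{eq:decomp}, the left side of \eqref{eq:average} is the mean of the nonnegative left sides of \eqref{eq:device}. Multiplying \eqref{eq:average} by $K$ proves \eqref{eq:device}.

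Let $K>\kappa$ and fix $k$. We apply the lemmas in the space of a single model, with $f(x)=\cL_k(w_k^*+x)$ and $\Pi(u,v)=(u,0)$. Define $P_t$ from this $\Pi$ as in Lemma~\ref{lem:loss}, and put
\[
D_t=(0,\bar v_{t'}-v^*)-\sum_{i=t'}^{t-1}\eta_i\big(\zeta_k+(0,\xi_{k,i}^B)\big),\qquad Y_t=w_{k,t}-w_k^*-D_t .
\]
The $u$-block of $Y_t$ is $u_{k,t}-u_k^*$, and its $v$-block is zero at the start of every round. Hence \eqref{eq:rec} holds, both within a round and at an aggregation, with $Z_t=\phi_t=0$ and $n_t=(\xi_{k,t}^u,0)$. By \eqref{eq:allt} and \eqref{eq:env},
\[
\kappa\EE\|D_t\|^2\lesssim\big(\kappa(\cS+\eps')+\eps_k\big)(\tau_t).
\]
Lemmas~\ref{lem:dist} and~\ref{lem:loss} therefore apply with $b=r+\kappa(\cS+\eps')+\eps_k$ and $\pi_t=0$. They give $\EE\|\Pi Y_T\|^2\lesssim b_T$ and $\EE f(\Pi Y_T)\lesssim\mu\Lambda b_T$.

Finally, $\bar w_{k,T}-w_k^*=\Pi Y_T+(0,\bar v_T-v^*)$, and $\beta\EE\|\bar v_T-v^*\|^2\lesssim\mu b_T$ by \eqref{eq:allt}. Smoothness and $\|\nabla f(x)\|^2\le2\beta f(x)$ imply $f(x+y)\le2f(x)+\beta\|y\|^2$. Since $\Lambda\ge1$, both terms in \eqref{eq:device} are $\lesssim b_T\le b(T)$. \qed

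\subsection*{B. Proof of Theorem~\ref{th:lower}}
\subsubsection*{1) Common construction}
Superscripts in parentheses denote coordinates. Let $a=\sqrt{\min\{K,\kappa-2\}}$, so that $a^2\ge\frac13\min\{K,\kappa\}$. In every instance, device $K$ has no noise and has the loss
\[
F_K(u,v)=\frac\mu2\big(\|u\|^2+\|v\|^2+\|u-av\|^2\big).
\]
Its Hessian lies between $\mu I$ and $\mu(2+a^2)I\preceq\beta I$. Minimizing over $u$ gives
\begin{equation}\label{eq:reader}
u_K^*=\frac a2v^*,\qquad \min_uF_K(u,v)=\frac\mu2\Big(1+\frac{a^2}2\Big)\|v\|^2 .
\end{equation}
We give three families of losses for the devices $k<K$. Each query has fresh independent noise.

We use the following two-point bound. Let $p$ be uniform on $\{\pm p_0\}$, and suppose we observe at most $\sigma_0^2/p_0^2$ independent $\mathcal N(p,\sigma_0^2)$ variables. The best guess of the sign of $p$ is the sign of their sum. It is wrong with probability at least $\mathbb P(\mathcal N(0,1)>1)>0.15$. Hence, for any $\lambda$, every estimator of $\lambda p$ has mean squared error at least $0.15\lambda^2p_0^2$.

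\subsubsection*{2) Server-side noise}
Let $p$ be uniform on $\{\pm\sqrt s\}$. For $k<K$, let
\[
F_k(w)=\frac\mu2\|w\|^2-\mu p\,v^{(1)},
\]
with noise $\mathcal N(0,\sigma_B^2)$ in the coordinate $v^{(1)}$. Each query is equivalent to one $\mathcal N(p,\sigma_B^2/\mu^2)$ observation, and there are at most $KT$ of them. By \eqref{eq:reader}, $v^{*(1)}=(K-1)p/(K+a^2/2)$. The coefficient of $p$ is at least $1/3$. So every estimator satisfies, for one of the two instances,
\begin{equation}\label{eq:lb1}
\EE\|\tilde v-v^*\|^2\gtrsim s .
\end{equation}

\subsubsection*{3) Linear effect of device-side noise}
Let $p_1,\dots,p_{K-1}$ be independent and uniform on $\{\pm\sqrt{r/2}\}$. For $k<K$, let
\[
F_k(w)=\frac\mu2\|w\|^2+\frac\mu2\big(u^{(1)}-av^{(k)}\big)^2-\mu p_ku^{(1)},
\]
with noise $\mathcal N(0,\sigma_u^2/2)$ in the coordinate $u^{(1)}$. The Hessian lies between $\mu I$ and $\beta I$. The fourth moment of the noise is at most $\sigma_u^4$, so both assumptions hold for every $\nu$ and $Q$. The optimality conditions give
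\[
v^{*(k)}=\frac{a\,p_k}{2(K+a^2)},\qquad u_k^{*(1)}=\frac{p_k+av^{*(k)}}2\qquad(k<K).
\]
The only information about $p_k$ consists of at most $T$ observations with law $\mathcal N(p_k,\sigma_u^2/(2\mu^2))$. Apply the two-point bound to each coordinate. On average over the signs,
\begin{equation}\label{eq:lb2}
\EE\|\tilde v-v^*\|^2\gtrsim\frac{a^2}{K}r\gtrsim\min\Big\{1,\frac\kappa K\Big\}r,\qquad
\avg\EE\|\tilde u_k-u_k^*\|^2\gtrsim r .
\end{equation}
Each inequality therefore holds for some fixed choice of signs.

\subsubsection*{4) Nonlinear effect of device-side noise}
Assume $r>0$. We perturb each loss in a small ball around its unknown optimum. All perturbations move $v^*$ in the same direction, but with probability at least $1/2$ no query meets any of them. Hiding information from an oracle in high dimension is a classical technique \cite{nemirovski}.

Let $\psi(u,v)=v^{(1)}(1-\|u\|^2-\|v\|^2)_+^4$. This function is $C^3$ and vanishes outside the unit ball. Along a unit-speed line inside the ball, $v^{(1)}$, $\|w\|^2$ and all their derivatives are bounded by $2$. So the second and third directional derivatives of $\psi$ are bounded independently of $d$. By polarization, $\|\nabla^2\psi\|,\|\nabla^3\psi\|\le C_0$ for an absolute constant $C_0\ge1$. Put
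\[
\rho=\frac{\sqrt r}{12},\qquad c=\frac{\min\{\mu,Q\rho^\nu\}}{2C_0},\qquad h(w)=c\rho^2\psi(w/\rho).
\]
Then $\|\nabla^2h\|\le\mu$ and
\[
\|\nabla^2h(w)-\nabla^2h(w')\|\le cC_0\min\{2,\|w-w'\|/\rho\}\le Q\|w-w'\|^\nu .
\]
For $p_1,\dots,p_{K-1}\in\mathbb R^d$ and one common sign $\varsigma\in\{\pm1\}$, let
\[
F_k(u,v)=\mu\|u-p_k\|^2+\mu\|v\|^2-\varsigma\,h(u-p_k,v)\qquad(k<K),
\]
with noise $\mathcal N(0,\frac{\sigma_u^2}{2d}I)$ in the $u$-block. The Hessian lies between $\mu I$ and $3\mu I\preceq\beta I$, and the fourth moment of the noise is at most $\sigma_u^4$. Both assumptions hold, with $H_k=\nabla^2F_k(w_k^*)$.

\emph{The optimum.} The reflection $u_k\mapsto2p_k-u_k$ preserves the objective in \eqref{eq:problem}. By uniqueness, $u_k^*=p_k$ for $k<K$. So $v^*$ minimizes
\[
\Psi_\varsigma(v)=(K-1)\big(\mu\|v\|^2-\varsigma h(0,v)\big)+\frac\mu2\Big(1+\frac{a^2}{2}\Big)\|v\|^2 .
\]
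Since $\Psi_{-1}(v)=\Psi_1(-v)$, we have $v^*=\varsigma v_0$, where $v_0$ does not depend on the $p_k$. The function $\Psi_1$ is $\mu(K-1)$-strongly convex and $5\mu(K-1)$-smooth, and $\|\nabla\Psi_1(0)\|=(K-1)c\rho$. Therefore
\begin{equation}\label{eq:v0}
\frac{c\rho}{5\mu}\le\|v_0\|\le\frac{c\rho}{\mu}\le\rho .
\end{equation}

\emph{The queries.} Draw the $p_k$ independently from $\mathcal N(0,\frac r{8d}I)$. Draw in advance the random seed of the algorithm and the noise $\xi^u_{k,i}$ of the $i$-th query to device $k$, for $i\le T$. Consider the auxiliary run in which $h$ is replaced by zero. All its queries are functions of the seed and of the vectors
\[
O_{k,i}=p_k-\xi_{k,i}^u/(2\mu),\qquad k<K,\ i\le T .
\]
Condition on the seed and on all these vectors. The queries are then fixed, and each $p_k$ is Gaussian with covariance $\frac r{16d}I$. For any fixed $u$, Markov's inequality bounds the conditional probability of $\|p_k-u\|\le\rho$ by
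\[
e^{d/2}\,\EE\exp\Big(-\frac{d\|p_k-u\|^2}{2\rho^2}\Big)\le e^{d/2}\Big(1+\frac{r}{16\rho^2}\Big)^{-d/2}=\Big(\frac e{10}\Big)^{d/2}\le e^{-d/2}.
\]
Under the prior, $8d\|p_k\|^2/r$ is chi-squared with $d$ degrees of freedom. Hence $\mathbb P(\|p_k\|^2>r)\le2^{d/2}e^{-2d}\le e^{-d/2}$.

Let $\mathcal E$ be the event that, for every $k<K$, we have $\|p_k\|^2\le r$ and no query $(u,v)$ of the auxiliary run to device $k$ has $\|u-p_k\|\le\rho$. The union bound gives
\[
\mathbb P(\mathcal E)\ge1-K(T+1)e^{-d/2}\ge\tfrac12 .
\]
On $\mathcal E$, induction over the queries shows that the runs for $\varsigma=1$ and $\varsigma=-1$ both coincide with the auxiliary run. They return the same $\tilde v$, and
\[
\tfrac12\big(\|\tilde v-v_0\|^2+\|\tilde v+v_0\|^2\big)\ge\|v_0\|^2 .
\]
Multiply by the indicator of $\mathcal E$ and take expectations. It follows that there are a sign and fixed vectors with $\|p_k\|^2\le r$ for which, by \eqref{eq:v0},
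\begin{equation}\label{eq:lb3}
\EE\|\tilde v-v^*\|^2\ge\tfrac12\|v_0\|^2\gtrsim\min\Big\{1,\frac{Q^2r^\nu}{\mu^2}\Big\}r .
\end{equation}

\subsubsection*{5) Combining the three families}
We have $\min\{1,x+y\}\le\min\{1,x\}+\min\{1,y\}$ for $x,y\ge0$. So \eqref{eq:lb1}, \eqref{eq:lb2} and \eqref{eq:lb3} show that every estimator of $v^*$ has mean squared error $\gtrsim\cS$ on some instance in the three families. The average bound $\cA$ follows from \eqref{eq:lb1} and the second inequality in \eqref{eq:lb2}.

For the worst device, apply the server bound to the estimator $2\tilde u_K/a$. By \eqref{eq:reader}, some instance has
\[
\EE\|\tilde u_K-u_K^*\|^2\gtrsim a^2\cS\gtrsim\min\{K,\kappa\}\cS .
\]
Together with the second inequality in \eqref{eq:lb2}, this gives $\cU$.

In all instances used, $\|v^*\|^2\le\cA$ and $\|u_k^*\|^2\le r$ for $k<K$. Also $\|u_K^*\|^2\le K\|v^*\|^2/4$. Hence $\frac1K\sum_k\|w_k^*\|^2\lesssim\cA$. \qed

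\subsection*{C. Proof of Theorem~\ref{th:global}}
Giving every device the model $w^*$ is feasible in \eqref{eq:problem}. Jensen's inequality and strong convexity thus give
\[
\|\hat w^*-w^*\|^2\le\avg\|w_k^*-w^*\|^2\le\frac{2G_\ell}\mu .
\]
Both upper bounds follow from $F(w)-F^*\le\frac\beta2\|w-w^*\|^2$, Minkowski's inequality and Theorem~\ref{th:upper}.

For the example, take $u\in\mathbb R^K$, $v\in\mathbb R$, no noise, and
\[
F_k(u,v)=\frac\mu2\big(u^{(k)}-1\big)^2+\frac\beta2\sum_{j\ne k}\big(u^{(j)}\big)^2+\frac\mu2v^2 .
\]
Then $u_k^*$ is the $k$-th unit vector, $v^*=0$ and $F_\ell^*=\min F_k=0$. The $u$-blocks and $v$-blocks evolve separately and converge to $u_k^*$ and $0$, so the gradients along the iterates are bounded.

Put $\lambda=(\mu+(K-1)\beta)/K$ and $p=(K-1)\beta/(K\lambda)$. The Hessian of $F$ in $u$ is $\lambda I$, and every $u$-coordinate of $w^*$ equals $1-p$. Substitution gives $G_\ell=\Gamma=F^*=\mu p/2$. Therefore, for every $k$,
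\[
\lim_{T\to\infty}F(\bar w_{k,T})-F^*=\frac\lambda2\|w_k^*-w^*\|^2\ge\frac{\lambda p^2}{2}=\Big(1-\frac1K\Big)\kappa G_\ell .
\]
This completes the proof. \qed

\end{document}
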